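\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Ergodic states of mean-field Potts glasses: A free-energy bound from non-monotone replica-symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how low the free energy of an ergodic state of the mean-field $p$-state Potts glass can be. We call a state ergodic if its local magnetizations vanish and its overlap with a real replica stays self-averaging and isotropic in color space at every strength of their coupling, that is, along stochastic localization. We prove that at all temperatures the Parisi functional bounds the free energy of such states from below for every order-parameter function with values in $[0,1]$, monotone or not. We show that the bound is attained if the function is a continuous solution of the stationarity equation and obeys a stability condition. We then treat two models. Ergodic states of the Ising spin glass reach the equilibrium free energy in the whole glassy phase. In the three-state Potts glass just below the transition, the continuous solution of Jani\v s and Kl\'\i\v c gives the free energy of the best ergodic states and not that of equilibrium. The relative entropy per spin separating them from the Gibbs state is $\theta^5/40+O(\theta^6)$, where $\theta=1-T/T_c$.
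\end{abstract}
\maketitle

\section{Introduction}

A macroscopic state is ergodic, in the static sense of the word, when it reacts smoothly to contact with a copy of itself. The Gibbs state of a spin glass loses this property at low temperatures. It is, however, only one of many probability distributions on the phase space. One may ask whether some other distribution is ergodic and still has the equilibrium free-energy density and, if none does, how much free energy must be given up.

Jani\v s, Kauch and Kl\'\i\v c probed ergodicity by an interaction between real replicas and argued that solutions with continuous replica-symmetry breaking (RSB) are marginally ergodic.\cite{JKK} For the Potts glass with $2.82\lesssim p<4$ they described a continuous solution\cite{JK} coexisting with the locally stable one-step solution.\cite{GKS} The continuous solution has the higher free energy, and they concluded that it is the equilibrium state. Its order-parameter function, however, decreases with the overlap. The rigorous Parisi formulas for the Ising spin glass\cite{Guerra,Talagrand} and the balanced Potts glass\cite{BS} admit only nondecreasing functions. They leave such a solution without a meaning.

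Non-monotone functions are understood at zero temperature. For Ising models they give the energy reached by message-passing algorithms, provided an optimal function exists,\cite{EMS} and for even interactions no algorithm with a Lipschitz dependence on the couplings does better.\cite{HS} These results concern the energy alone. At positive temperature one must also control the entropy. First-order transitions along stochastic localization have been recognized as an obstacle to sampling by diffusions,\cite{Ghio,HMP} and the relative entropy lost by a sampler has been computed in the continuous random energy model.\cite{Ho} We know of no published result that determines the free-energy cost of avoiding such transitions for interacting discrete spins.

In this paper we prove that the continuous free energy, with monotonicity dropped, is a lower bound on the free energy of all ergodic states. By these we mean unmagnetized states whose overlap with a replica is self-averaging and color-isotropic at every coupling. The bound holds for all $p\ge2$ and all temperatures, and the states may depend on the disorder in any way. We then construct ergodic states attaining the bound whenever a stable continuous solution exists. We verify this hypothesis for the Ising spin glass at all $T<T_c$ and for the three-state Potts glass just below $T_c$. In the latter case the fifth-order difference of free energies found in Refs.~\onlinecite{JKK,JK} turns out to be the exact price of ergodicity.

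\section{Ergodicity and coupling to a real replica}
\label{sec:erg}

Let $p\ge2$, $d=p-1$, and let $e_1,\dots,e_p\in\mathbb R^d$ be the Potts vectors, $e_A\cdot e_B=p\delta_{AB}-1$. Their convex hull is denoted $\cK$. Permutations of colors act irreducibly on $\mathbb R^d$, so an invariant symmetric matrix is a multiple of the unit matrix $I$. For $x,x'\in(\mathbb R^d)^N$ we write $x\cdot x'=\sum_ix_i\cdot x_i'$ and define the overlap matrix $R(x,x')=N^{-1}\sum_ix_i(x_i')^{T}$. The norm $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{op}$ the operator norm. Constants $C,c>0$ depend only on $p$ and on an upper bound for the inverse temperature $\beta$.

A \emph{state} is any probability measure $\nu$ on $\{e_1,\dots,e_p\}^N$. We draw a replica $\sigma^0$ from $\nu$, freeze it, and couple the system to it with strength $s\ge0$:
\begin{equation}\label{eq:loc}
y_s=s\sigma^0+\widetilde B_s\ ,\qquad \nu_s(\sigma)\propto\nu(\sigma)\,e^{y_s\cdot\sigma}\ ,
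\end{equation}
where $\widetilde B$ is an independent standard Brownian motion. This is a Franz--Parisi coupling\cite{FP} accompanied by a random field. The field makes $\nu_s$ the conditional law of $\sigma^0$ given $(y_r)_{r\le s}$, and the process is known as stochastic localization.\cite{Eldan,EM} Hence $\sigma^0$ and a sample from $\nu_s$ are distributed as two independent samples $\sigma,\sigma'$ from $\nu_s$. We write $\langle\cdot\rangle_s$ for the average over these samples and $y_s$. With $R=R(\sigma,\sigma')$ we put
\begin{equation}\label{eq:D}
q(s)=\frac1d\langle\tr R\rangle_s\ ,\qquad v(s)=\big\langle\|R-q(s)I\|^2\big\rangle_s\ ,\qquad D(\nu)=q(0)+\sup_{s\ge0}v(s)\ .
\end{equation}
A sequence of states is called \emph{ergodic} if $D\to0$ as $N\to\infty$. This is our own variant of the test of Ref.~\onlinecite{JKK}, which uses only infinitesimal couplings. It excludes coexistence of different overlaps at every coupling.

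Let $x_s$ and $\chi_s$ be the mean and the covariance (susceptibility) matrix of $\nu_s$, so that $\E|x_s|^2=Ndq(s)$ and $\E\tr\chi_s=Nd[1-q(s)]$. The process $B_s=y_s-\int_0^sx_rdr$ is a Brownian motion in the filtration of $y$, and $dx_s=\chi_sdB_s$.\cite{EM} Consequently,
\begin{subequations}\label{eq:id}
\begin{align}
Nd\,q'(s)&=\E\|\chi_s\|^2\ ,\label{eq:ida}\\
\E[(B_{s'}-B_s)\cdot(x_{s'}-x_s)]&=Nd\int_s^{s'}[1-q(r)]\,dr\ .\label{eq:idb}
\end{align}
\end{subequations}
The relation between mutual information and mean-square error\cite{GSV} gives the Shannon entropy,
\begin{equation}\label{eq:S}
S(\nu)=\frac{Nd}2\int_0^\infty[1-q(s)]\,ds\ ,\qquad 1-q(s)\le Ce^{-cs}\ .
\end{equation}
The inequality follows by estimating each spin from its own field. Further, $v+dq^2=N^{-2}\sum_{ij}\E[\nu_s(\sigma_i\cdot\sigma_j)^2]$ is nondecreasing in $s$, because $\nu_s$ is a martingale. Therefore
\begin{equation}\label{eq:mono}
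v(s)\le v(s')+2d\,[q(s')-q(s)]\ ,\qquad 0\le s\le s'\le\infty\ .
\end{equation}
At $s=\infty$ the two replicas coincide, and $\|R(\sigma,\sigma)-I\|^2=(p-2)|M|^2$ with $M=N^{-1}\sum_i\sigma_i$. We also note that if $w$ has second-moment matrix $\Sigma$ and $x\in\cK^N$ is independent of $w$, then
\begin{equation}\label{eq:small}
\E\|R(w,x)\|^2\le C\|\Sigma\|_{op}/N\ .
\end{equation}

Every color-symmetric state with a bounded linear response is ergodic. By this we mean that the susceptibility matrix has operator norm bounded uniformly in $N$ and in all external fields. Indeed, the equation $dy_s=x_sds+dB_s$ then has a Lipschitz drift, so $x_s$ is a Lipschitz function of $B$. Gaussian concentration, symmetry and Eq.~\eqref{eq:small} give $v(s)=O(1/N)$ on bounded intervals. Large $s$ is covered by Eqs.~\eqref{eq:S} and \eqref{eq:mono}, since $v(\infty)=O(1/N)$.

\section{Mean-field Potts glass and its continuous free energy}

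\subsection{Potts glass}

Let $J$ be a symmetric matrix with independent centered Gaussian entries $J_{ij}$, $i\le j$, of variance $(1+\delta_{ij})/N$, that is, a GOE matrix. We absorb the factor $-\beta$ into the Hamiltonian and extend it to continuous arguments,
\begin{equation}
H(x)=\frac\beta2\sum_{i,j}J_{ij}\,x_i\cdot x_j\ ,\qquad \E_JH(x)H(x')=\frac{N\beta^2}2\|R(x,x')\|^2\ .
\end{equation}
The case $p=2$ is the Ising spin glass. For $p=2,3$ the transition is at $T_c=1$. ``With high probability'' means with probability tending to one as $N\to\infty$. For instance, $\|J\|_{op}\le3$ with high probability.

The free-energy density $f[\nu]$ of a state and its optimum over nearly ergodic states are
\begin{equation}
-\beta f[\nu]=\cG(\nu)=\frac{\nu(H)+S(\nu)}N\ ,\qquad f_N(\eta)=\inf\{f[\nu]:D(\nu)\le\eta\}\ .
\end{equation}
The infimum is taken at fixed $J$. Without the constraint it is attained by the Gibbs state, whose limiting free energy we denote $f_{eq}$. The relative entropy of $\nu$ with respect to the Gibbs state is $N\beta$ times the difference of their free-energy densities. We say that the \emph{ergodic free energy} exists and equals $f_{erg}$ if, for each $\epsilon>0$ and all sufficiently small $\eta>0$, $|f_N(\eta)-f_{erg}|\le\epsilon$ with high probability.

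\subsection{Continuous free energy without monotonicity}

Let $\cM$ be the set of all measurable functions $m:[0,1]\to[0,1]$, and let $\phi(y)=\ln\sum_Ae^{e_A\cdot y}$. The continuous free energy $f(m)$ is defined by
\begin{subequations}
\begin{gather}
\partial_t\Phi+\frac{\beta^2}2\left[\tr\nabla^2\Phi+m(t)|\nabla\Phi|^2\right]=0\ ,\qquad\Phi(1,y)=\phi(y)\ ,\label{eq:PDE}\\
-\beta f(m)=\cP(m)=\Phi(0,0)-\frac{\beta^2d}2\int_0^1t\,m(t)\,dt\ .
\end{gather}
\end{subequations}
This is the functional of Refs.~\onlinecite{JKK,JK}, parametrized by the overlap $t$. For step functions Eq.~\eqref{eq:PDE} is solved by the Cole--Hopf transformation, and Eq.~\eqref{eq:reg} below extends the solution to $\cM$ by continuity. We recall the calculus developed for the Ising case,\cite{AC,EMS} which needs neither monotonicity nor $d=1$.

Let $dY=\beta^2m\nabla\Phi(t,Y)dt+\beta dW$, $Y_0=0$, with $W$ a Brownian motion in $\mathbb R^d$. Denote by $u_t,a_t,b_t$ the tensors $\nabla\Phi,\nabla^2\Phi,\nabla^3\Phi$ at $(t,Y_t)$. It\^o's formula gives
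\begin{equation}\label{eq:Ito}
du=\beta a\,dW\ ,\qquad da=-\beta^2m\,a^2dt+\beta b\,dW\ .
\end{equation}
Thus $a$ has a nonpositive drift, while $a+uu^T$ has the nonnegative drift $\beta^2(1-m)a^2$. At $t=1$, $u$ and $a$ are the mean and covariance of the single-spin distribution $\pi_A(Y_1)$, where $\pi_A(y)=e^{e_A\cdot y-\phi(y)}$. Starting the diffusion at an arbitrary point we obtain
\begin{equation}\label{eq:Hess}
0\preceq\nabla^2\Phi\preceq\operatorname{Cov}(\nabla\Phi)\ ,\qquad\text{in particular}\quad\tr\nabla^2\Phi\le d-|\nabla\Phi|^2\ .
\end{equation}
Here $\operatorname{Cov}(x)$ is the covariance of the unique single-spin distribution with mean $x\in\cK$. If $m,m+n\in\cM$ and $\Phi_\lambda$ belongs to $m+\lambda n$, then
\begin{equation}\label{eq:reg}
|\partial_\lambda^j\nabla^k\Phi_\lambda|\le C_{jk}\|n\|_1^j\ ,\qquad j+k\ge1\ .
\end{equation}
This follows from Eq.~\eqref{eq:Hess} and the Feynman--Kac formula by induction on $j$ and, for fixed $j$, on $k$. Each further derivative of Eq.~\eqref{eq:PDE} is a linear equation whose coefficients and source have already been bounded.

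Put $\Gamma(t)=\E|u_t|^2/d$ and $G(t)=\Gamma(t)-t$. By symmetry $u_0=0$, $a_0$ is a multiple of $I$, and $\E u_tu_t^T=\Gamma(t)I$. Equation~\eqref{eq:Ito} yields
\begin{subequations}
\begin{gather}
\Gamma'=\frac{\beta^2}d\E\|a\|^2\ ,\qquad G''=\mu\,(\rho-m)\ ,\qquad \mu=\frac{2\beta^4}d\E\tr a^3\ ,\qquad\rho=\frac{\E\|b\|^2}{2\,\E\tr a^3}\ ,\label{eq:G2}\\
\sqrt{\Gamma'(0)}=\beta\Big[1-\int_0^1(1-m)\Gamma'\,dt\Big]\ .\label{eq:sum}
\end{gather}
\end{subequations}
The value $\Phi(0,0)$ is the supremum of $\E[\phi(\beta W_1+\beta^2\int mw\,dt)-\frac12\beta^2\int m|w|^2dt]$ over bounded adapted processes $w$. Hence $\cP$ is convex on $\cM$. Its first variation is
\begin{equation}\label{eq:var}
\frac d{d\lambda}\cP(m+\lambda n)\Big|_{\lambda=0}=\frac{\beta^2d}2\int_0^1n(t)G(t)\,dt\ .
\end{equation}

We continue $Y$ and $\Gamma$ to $t>1$ with $m=1$. If $m=1$ on $[q_*,\infty)$, then $\Phi=\phi+\beta^2d(1-t)/2$ there. In that range $Y_t-Y_{q_*}$ is the process~\eqref{eq:loc} for one spin with distribution $\pi(Y_{q_*})$, at coupling $\beta^2(t-q_*)$. We call $m\in\cM$ a \emph{stable continuous solution} if, for some $q_*\in(0,1)$,
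\begin{equation}\label{eq:sol}
\Gamma(t)=t\quad\text{for }t\le q_*\ ,\qquad m(t)=1\ \text{ and }\ \Gamma'(t)<1\quad\text{for }t>q_*\ .
\end{equation}
The first condition is stationarity, and it implies marginal stability, $\Gamma'=1$, up to $q_*$. The last is de Almeida--Thouless stability of a pure state under an added coupling to a replica.

\section{Ergodicity and non-monotone replica-symmetry breaking}

\subsection{Lower bound on the free energy}

Guerra's bound on the free energy of all states requires a nondecreasing $m$. For ergodic states this restriction disappears.

\begin{theorem}\label{th:bound}
Let $p\ge2$, $\beta>0$ and $m\in\cM$. For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, with high probability, all states $\nu$ satisfy
\begin{equation}\label{eq:main}
\beta f[\nu]\ \ge\ \beta f(m)-C\epsilon^{1/4}-C_\epsilon D(\nu)^{1/4}\ .
\end{equation}
\end{theorem}

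We follow the magnetizations $x_s$ in small steps and compare the entropy released in each step with the decrease of a potential. The potential has the form of the generalized TAP free energy,\cite{CPS,JSS} with a non-monotone $m$. A single step is controlled by the next lemma. Its uniformity comes from Subag's device of many nearly orthogonal replicas,\cite{Subag} which Huang and Sellke applied stepwise to spherical ground states.\cite{HS2}

Fix a constant $C_0>0$, chosen below in terms of $p$ and $\beta$, and a finite $\epsilon$-net $\mathcal A$ of the $d\times d$ matrices with $a\succeq0$ and $\tr a\le d$. For $a\in\mathcal A$ and $w\in\cK-\cK$ let
\begin{equation}
L_a(w)=\sup_{\zeta\in\mathbb R^d}\Big[\zeta\cdot w-\tfrac12\zeta\cdot a\zeta-C_0|\zeta|^3\Big]\ .
\end{equation}
Then $0\le L_a\le C$ and $L_a(0)=0$.

\begin{lemma}\label{le:step}
With high probability the following holds for all $(a_i)\in\mathcal A^N$, all $h,\delta\in[0,\epsilon]$, and all laws of a pair $(\Delta,B)$ with $\Delta\in(\cK-\cK)^N$ and $B$ centered Gaussian with covariance $\delta$ times the unit matrix:
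\begin{equation}\label{eq:step}
\E\Big[H(\Delta)+B\cdot\Delta-\sum_iL_{a_i}(\Delta_i)\Big]\le\frac{\delta+\beta^2h}2\sum_i\tr a_i+CN\epsilon^{3/2}+C_\epsilon N\sqrt r\ .
\end{equation}
Here $J$ is fixed in the average, $r=\E\|R(\Delta,\Delta)-hI\|+\E\|R(\Delta,\Delta')\|$, and $\Delta'$ is an independent copy of $\Delta$.
\end{lemma}

\begin{proof}
Denote the bracket by $\Psi(\Delta,B)$. Rounding $\sqrt\delta$ down to a multiple of $\epsilon^2$ and rescaling $B$ changes its mean by at most $CN\epsilon^2$. Let $h'\in[h+\epsilon^2,h+2\epsilon^2]$ be a multiple of $\epsilon^2$. Finitely many pairs $(\delta,h')$ remain. Let $\mathcal D$ be the set of $k$-tuples in $(\cK-\cK)^N$ whose overlaps $R_{jl}=R(\Delta^j,\Delta^l)$ obey $R_{jj}\preceq h'I$ and $\|R_{jl}\|\le1/k$ for $j\ne l$. With independent copies $B^j$ of $B$ put
\[
X=\E_B\max_{\mathcal D}\frac1k\sum_{j=1}^k\Psi(\Delta^j,B^j)\ .
\]
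On $\mathcal D$ the variance of $k^{-1}\sum_jH(\Delta^j)$ is at most $CN/k$. By Gaussian concentration, $X>\E_JX+N\epsilon^2$ has probability at most $e^{-ckN\epsilon^4}$. We fix $k=k(\epsilon)$ so large that, with high probability, this happens for no $(a_i)\in\mathcal A^N$ and no $(\delta,h')$.

To bound $\E_JX$ we drop the constraints with $j\ne l$, which leaves a single replica. Let $R_{11},R_{22}\preceq h'I$ and $\bar R=(R_{11}+R_{22})/2$. From $\|R_{12}\|^2\ge2\tr(\bar RR_{12})-\|\bar R\|^2$ we get
\begin{align*}
\E_J[H(\Delta^1)-H(\Delta^2)]^2&\le N\beta^2\tr\big[\bar R\,R(\Delta^1-\Delta^2,\Delta^1-\Delta^2)\big]+\tfrac14N\beta^2\|R_{11}-R_{22}\|^2\\
&\le\beta^2h'|\Delta^1-\Delta^2|^2+\tfrac14N\beta^2\|R_{11}-R_{22}\|^2\ .
\end{align*}
By the Sudakov--Fernique inequality the expected maximum does not decrease when $H(\Delta)$ is replaced with $\beta\sqrt{h'}\,z\cdot\Delta+\frac12\beta\sqrt N\tr[gR(\Delta,\Delta)]$, where $z$ and the $d\times d$ matrix $g$ have independent standard Gaussian entries. The second term contributes $O(\sqrt N)$. The rest can be maximized site by site, and the definition of $L_a$ gives
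\[
\E_JX\le\sum_i\E\big[\tfrac12\zeta\cdot a_i\zeta+C_0|\zeta|^3\big]+C\sqrt N\ ,
\]
with $\zeta$ centered Gaussian of covariance $(\delta+\beta^2h')I$. Thus $X$ is bounded by the first two terms on the right of Eq.~\eqref{eq:step}.

Finally, take $k$ independent copies of $(\Delta,B)$. By Markov's inequality the tuple falls outside $\mathcal D$ with probability at most $(k\epsilon^{-2}+k^3)r$. The maximum in $X$ is nonnegative because $0\in\mathcal D$, and $|\Psi|\le CN+C\sqrt N|B|$ when $\|J\|_{op}\le3$. The Cauchy--Schwarz inequality gives $\E\Psi\le X+C_\epsilon N\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Fix $J$ with $\|J\|_{op}\le3$ for which Lemma~\ref{le:step} holds, and a state $\nu$. Let $\Lambda(t,x)=\sup_y[x\cdot y-\Phi(t,y)]$. Since $\Phi$ is nonincreasing in $t$ and $\phi(y)\ge x\cdot y$ for $x\in\cK$, we have $-\Phi(0,0)\le\Lambda\le0$ on $\cK$. Define couplings $s_l$ by $s_l+q(s_l)=q(0)+l\epsilon$, put $q_l=q(s_l)$, and introduce the potential
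\[
V_l=\E\Big[H(x_{s_l})-\sum_i\Lambda(q_l,x_{s_l,i})\Big]\ .
\]

Consider one step. Write $\delta=s_{l+1}-s_l$ and $h=q_{l+1}-q_l$, so that $\delta+h=\epsilon$. Write also $x=x_{s_l}$, $\Delta=x_{s_{l+1}}-x$ and $B=B_{s_{l+1}}-B_{s_l}$, and condition on the process up to $s_l$. Choose $y_i$ attaining the supremum in $\Lambda(q_l,x_i)$ up to $\epsilon^2$. As $\nabla^2\Phi$ is bounded, $|\nabla\Phi(q_l,y_i)-x_i|\le C\epsilon$. Choose $a_i\in\mathcal A$ within $\epsilon$ of $\nabla^2\Phi(q_l,y_i)$. Equation~\eqref{eq:Hess}, which rests on $m\le1$, gives
\begin{equation}\label{eq:tra}
\tr a_i\le d-|x_i|^2+C\epsilon\ .
\end{equation}
Let $\ell_i=\frac12\beta^2[h\tr a_i+|x_i|^2\int_{q_l}^{q_{l+1}}m\,dt]$. Taylor's formula with Eqs.~\eqref{eq:PDE} and \eqref{eq:reg} shows that, for all $\zeta$,
\[
\Phi(q_{l+1},y_i+\zeta)\le\Phi(q_l,y_i)+x_i\cdot\zeta+\tfrac12\zeta\cdot a_i\zeta-\ell_i+C_0\big(|\zeta|^3+\epsilon^{3/2}\big)\ .
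\]
The errors $\epsilon|\zeta|$ and $\epsilon|\zeta|^2$ have been absorbed into the last term, and this fixes $C_0$. Using $y_i+\zeta$ as a trial field and optimizing over $\zeta$, we find
\[
\Lambda(q_{l+1},x_i+\Delta_i)\ge\Lambda(q_l,x_i)+y_i\cdot\Delta_i+L_{a_i}(\Delta_i)+\ell_i-C\epsilon^{3/2}\ .
\]
The increment $\Delta$ has conditional mean zero. Hence $y_i\cdot\Delta_i$ averages out, and $H(x+\Delta)-H(x)$ has the same conditional mean as $H(\Delta)$. We apply Lemma~\ref{le:step} to the conditional law of $(\Delta,B)$. The terms with $h\tr a_i$ cancel.

Ergodicity enters through $r$. Take two conditionally independent continuations, with increments $\Delta$ and $\Delta'$. The overlaps of $x$ or $x+\Delta$ with $x$ or $x+\Delta'$ are conditional expectations of the overlap of two samples from $\nu_{s_l}$. They are therefore within $\sqrt D$ of $q_lI$ in the mean. Likewise $R(x+\Delta,x+\Delta)$ is within $\sqrt D$ of $q_{l+1}I$. Thus $\E r\le8\sqrt D$. With Eqs.~\eqref{eq:tra} and \eqref{eq:idb} we arrive at
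\begin{align*}
\frac{V_{l+1}-V_l}N&\le-\frac{\E[B\cdot\Delta]}N+\frac{\delta d}2(1-q_l)-\frac{\beta^2d}2q_l\int_{q_l}^{q_{l+1}}m\,dt+C\epsilon^{3/2}+C_\epsilon D^{1/4}\\
&\le-\frac d2\int_{s_l}^{s_{l+1}}(1-q)\,ds-\frac{\beta^2d}2\int_{q_l}^{q_{l+1}}tm\,dt+C\epsilon^{3/2}+C_\epsilon D^{1/4}\ .
\end{align*}
We sum over $l<l_*=\lceil\epsilon^{-5/4}\rceil$. Since $s_{l_*}\ge\epsilon^{-1/4}-1$, Eq.~\eqref{eq:S} shows that $1-q_{l_*}\le C\epsilon$ and that the first terms add up to $-S(\nu)/N+O(\epsilon)$. The bounds on $\Lambda$ give $V_0\le N\Phi(0,0)+CNq(0)$ and $V_{l_*}\ge\nu(H)-CN\epsilon$. Therefore $\cG(\nu)\le\cP(m)+C\epsilon^{1/4}+C_\epsilon D^{1/4}$, which is Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Pure states}

We now show that the bound cannot be improved when Eq.~\eqref{eq:sol} has a solution.

\begin{theorem}\label{th:sharp}
Let $p\ge2$ and let $m$ be a stable continuous solution. For all $\eta,\epsilon>0$ we have $f_N(\eta)\le f(m)+\epsilon$ with high probability. Consequently the ergodic free energy exists and
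\begin{equation}
f_{erg}=f(m)=\max_{m'\in\cM}f(m')\ .
\end{equation}
\end{theorem}

The second assertion follows from the first and Theorem~\ref{th:bound}. For the first we build pure states with prescribed magnetizations and then mix them hierarchically.

Both steps use the state-evolution theorem for message passing.\cite{Bolthausen,BM,JM,Montanari} Let $\omega=(\omega_i)_{i\le N}$ be finite-dimensional site variables, independent of a GOE matrix $J$, whose empirical distribution converges. Here and below this means convergence in probability in the quadratic Wasserstein distance. For finitely many Lipschitz functions $g_k$ with values in $\mathbb R^d$ let
\begin{equation}\label{eq:AMP}
g^k_i=g_k(\omega_i,z^1_i,\dots,z^{k-1}_i)\ ,\qquad z^k_i=(Jg^k)_i-\sum_{j<k}\E\Big[\frac{\partial g_k}{\partial Z^j}\Big]g^j_i\ .
\end{equation}
The theorem states that the empirical distribution of $(\omega_i,z^1_i,z_i^2,\dots)$ converges. In the limit the $z^k$ become centered jointly Gaussian vectors $Z^k$, independent of $\omega$, with $\E Z^j(Z^k)^T=\E g_jg_k^T$. The expectations refer to this limit. Gaussian integration by parts then gives
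\begin{equation}\label{eq:AMPen}
N^{-1}g^j\cdot Jg^k\to\E[g_j\cdot Z^k+g_k\cdot Z^j]\ .
\end{equation}

Let $S_*$ be the mean entropy of $\pi(Y_{q_*})$. By Eq.~\eqref{eq:sol}, the equation $\beta^2[t-\Gamma(t)]=s$ has a unique root $t\ge q_*$ for each $s\ge0$. We put $\bar q(s)=\Gamma(t)$. This function increases continuously from $q_*$ to $1$.

\begin{lemma}\label{le:pure}
Let $\bar y\in(\mathbb R^d)^N$ be a random field whose empirical distribution converges to the law of $Y_{q_*}$, and let $\bar x_i=\nabla\phi(\bar y_i)$. Suppose there is a GOE matrix $\widetilde J$, independent of $\bar y$, with $\|J-\widetilde J\|$ bounded in probability. Then there is a random state $\nu$ such that, in probability,

(i) $\langle\|R-\bar q(s)I\|^2\rangle_s\to0$ for every $s>0$;

(ii) the second-moment matrix $\Sigma$ of $w=\sigma-\bar x$ under $\nu$ satisfies $\|\Sigma\|/N\to0$;

(iii) $\cG(\nu)-H(\bar x)/N\to S_*+\beta^2d(1-q_*)^2/4$.
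\end{lemma}

\begin{proof}
We plant a configuration and use the area argument of Deshpande and Montanari.\cite{DM} Draw independent spins $\sigma^0_i$ from $\pi(\bar y_i)$, put $w^0=\sigma^0-\bar x$, and let
\[
J'_{ij}=\widetilde J_{ij}+\beta\,w^0_i\cdot w^0_j/N\ .
\]
We take for $\nu$ the conditional law of $\sigma^0$ given $(\bar y,J')$. In this proof $\E$ averages over all randomness. By symmetry and the law of large numbers, $R(w^0,w^0)\to(1-q_*)I$.

Given $\bar y$, the information about $\sigma^0$ contained in $J'$ is at most the mean relative entropy of the shifted Gaussian matrix with respect to the GOE. This equals $\frac14N\beta^2\E\|R(w^0,w^0)\|^2$. Hence
\begin{equation}\label{eq:area}
\liminf_{N\to\infty}\frac{\E S(\nu)}N\ge S_*-\frac{\beta^2d}4(1-q_*)^2=\frac{\beta^2d}2\int_{q_*}^\infty(1-\Gamma)(1-\Gamma')\,dt=\frac d2\int_0^\infty(1-\bar q)\,ds\ .
\end{equation}
The first equality uses Eq.~\eqref{eq:S} for a single spin.

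Next we estimate $\sigma^0$ from $(\bar y,J',y_s)$ at a fixed $s>0$. Put $q_0=q_*$, $q_{k+1}=\Gamma(q_k+s/\beta^2)$ and $\gamma_k=\beta^2(q_k-q_*)$. Then $q_k$ increases to $\bar q(s)$. Starting from $x^0=\bar x$, let $g^k=x^k-\bar x$ and
\[
x^{k+1}_i=\nabla\phi\big(\bar y_i+y_{s,i}+\gamma_k\bar x_i+\beta z^k_i\big)\ ,
\]
with $z^k$ given by Eq.~\eqref{eq:AMP} for the matrix $J'$. Assume inductively that $R(g^k,g^k)$ and $R(g^k,w^0)$ tend to $(q_k-q_*)I$. Then $\beta(J'-\widetilde J)g^k=\gamma_kw^0+o(\sqrt N)$. All maps are Lipschitz, so up to errors $o(\sqrt N)$ we have an iteration for $\widetilde J$ with site variables $(\bar y,\sigma^0,y_s)$. By state evolution, the argument of $\nabla\phi$ becomes $\bar y_i+(s+\gamma_k)\sigma_i^0$ plus independent Gaussian noise of variance $s+\gamma_k$. This is the law of $Y_t$ at $t=q_k+s/\beta^2$, which continues the induction. It also gives $R(x^k,x^k)\to q_kI$ and $|\sigma^0-x^k|^2/(Nd)\to1-q_k$.

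The conditional mean $x_s$ is the best estimate, so $\liminf\E q(s)\ge\bar q(s)$. By Eqs.~\eqref{eq:S} and \eqref{eq:area}, $\int|\E q-\bar q|\,ds\to0$. Monotonicity in $s$ and continuity of $\bar q$ then give $\E q(s)\to\bar q(s)$ for each $s>0$. The same holds at $s=0$, because $\E[x_0|\bar y]=\bar x$ implies $\liminf\E q(0)\ge q_*$. Orthogonality of conditional expectations now yields
\[
\E|x_s-x^k|^2/(Nd)\to\bar q(s)-q_k\ ,\qquad\E|x_0-\bar x|^2/N\to0\ .
\]
Letting $k\to\infty$ we get $R(x_s,x_s)\to\bar q(s)I$. The decomposition of variance gives $\E\|\chi_s\|\le\E\|\chi_{s'}\|+Nd\,\E[q(s')-q(s)]$ for $s'>s$. By Eq.~\eqref{eq:ida}, the average of $\E\|\chi_{s'}\|$ over $s'\in[s,s+\tau]$ is at most $\sqrt{Nd/\tau}$. Taking $N\to\infty$ and then $\tau\to0$ shows that $\E\|\chi_s\|=o(N)$ for every $s\ge0$. This proves (ii) and, with Eq.~\eqref{eq:small}, also (i).

By (i) and Eq.~\eqref{eq:S}, $S(\nu)/N$ converges in probability to the value in Eq.~\eqref{eq:area}. Let $H'$ be the Hamiltonian with couplings $J'$. Since $w^0$ is independent of $\widetilde J$, $H'(w^0)/N\to\beta^2d(1-q_*)^2/2$ in the mean. Its conditional expectation $\nu(H'(w))/N$ has the same limit. Finally,
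\[
\nu(H)=H(\bar x)+\beta\,\nu(w)\cdot J\bar x+\nu(H'(w))+\tfrac12\beta\,\nu\big(w\cdot(J-J')w\big)\ .
\]
The second term is $o(N)$, as $|\nu(w)|^2\le\|\Sigma\|$. The last is at most $C\|J-J'\|\,\|\Sigma\|=o(N)$ in modulus. This gives (iii).
\end{proof}

\subsection{Hierarchy of pure states}

A pure state is magnetized, $q(0)\approx q_*$, and hence not ergodic in the sense of Eq.~\eqref{eq:D}. To complete the proof of Theorem~\ref{th:sharp} we place pure states on the leaves of a tree with $K$ levels. The magnetizations are generated by incremental message passing\cite{Montanari,EMS} with branching.\cite{Sellke} We choose the branching numbers so that a growing coupling resolves the levels one at a time. The symbol $o_K(1)$ denotes quantities that vanish as $K\to\infty$, uniformly in the branching numbers.

Let $\delta=q_*/K^2$ and let $\zeta^k=W_{k\delta}-W_{(k-1)\delta}$ for $1\le k\le K^2$. Put $F_k=\E[u_{k\delta}|\zeta^1,\dots,\zeta^k]$ and $g_k=F_k-F_{k-1}$. The $F_k$ form a martingale with $F_0=0$. By Gronwall's inequality $Y$ is a Lipschitz function of the path $W$, and $W$ is the linear interpolation of its grid values plus independent Brownian bridges. Hence each $F_k$ is a Lipschitz function of the increments, and $\E|F_{K^2}-u_{q_*}|^2=o_K(1)$. By symmetry $\E g_kg_k^T=\delta_kI$. Jensen's inequality and $\Gamma(t)=t$ give $\delta_k\le\delta$, while
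\begin{equation}\label{eq:gz}
\E[g_k\cdot\zeta^k]=\beta\int_{(k-1)\delta}^{k\delta}\E\tr a_t\,dt>0
\end{equation}
shows that $\delta_k>0$. Therefore the numbers $\kappa_l=\sum_{k\le lK}\delta_k$ increase strictly, and $|\kappa_l-lq_*/K|\le q_*-\kappa_K=o_K(1)$.

We run iteration~\eqref{eq:AMP} with these functions $g_k$, evaluated at each site on
\[
\zeta^{k+1}=\begin{cases}\sqrt\delta\,\omega^{k+1}&\text{if $K$ divides $k$, including }k=0,\\ z^k+\sqrt{\delta-\delta_k}\,\omega^{k+1}&\text{otherwise,}\end{cases}
\]
where the $\omega^k$ are independent standard Gaussian vectors. At $k=(l-1)K$ we split each run into $n_l$ copies, which use independent noise from then on. The numbers $n_1,\dots,n_K$ do not depend on $N$, so the whole tree is one finite iteration.

In the state-evolution limit all the $\zeta$'s on the tree are independent Gaussian vectors of covariance $\delta I$. Indeed, suppose this is true of those produced so far. Then the corresponding $g$'s are mutually orthogonal, being martingale differences. The associated $Z$'s are thus independent with covariances $\delta_kI$, and each enters at most one $\zeta$.

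To a vertex $\gamma$ of depth $l$ we assign the vector $x^\gamma$ obtained by evaluating $F_{lK}$ along its branch. For a leaf $\alpha$ we also compute fields $\bar y^\alpha_i$ as $Y_{q_*}$, from the increments at site $i$ and fresh independent bridges. Their empirical distribution converges to the law of $Y_{q_*}$. The conditional mean of $\bar x^\alpha=\nabla\phi(\bar y^\alpha)$ is $x^\alpha$. With $\wedge$ denoting the depth of the last common ancestor,
\begin{equation}\label{eq:tree}
R(\bar x^\alpha,x^\gamma)\to\kappa_{\alpha\wedge\gamma}I\ ,\qquad R(\bar x^\alpha,\bar x^{\alpha'})\to\kappa_{\alpha\wedge\alpha'}I\quad(\alpha\ne\alpha')\ .
\end{equation}

The construction sees $J$ only through its products with boundedly many successively chosen vectors. Conditionally on these products and the noise, the restriction of $J$ to the orthogonal complement of the vectors is distributed as that of a fresh GOE matrix.\cite{Bolthausen,BM} Resampling the remaining blocks gives a GOE matrix $\widetilde J$ independent of all $\bar y^\alpha$. The difference $J-\widetilde J$ has bounded rank, and its norm is bounded in probability. Lemma~\ref{le:pure} therefore provides a state $\nu^\alpha$ for each leaf. Let $\nu$ be their uniform mixture.

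We first compute the free energy. By Eq.~\eqref{eq:AMPen}, $H(x^\alpha)/N\to\beta\sum_k\E[F_{K^2}\cdot Z^k]$. The conditional mean of $Z^k$ given the $\zeta$'s vanishes if $K$ divides $k$, and equals $(\delta_k/\delta)\zeta^{k+1}$ otherwise. Equation~\eqref{eq:gz}, together with $\sum_k(\delta-\delta_k)=o_K(1)$ and $|\bar x^\alpha-x^\alpha|^2=o_K(1)N$, gives with high probability
\[
\frac{H(\bar x^\alpha)}N=\beta^2\int_0^{q_*}\E\tr a_t\,dt+o_K(1)\ .
\]
On the other hand, $\Phi(t,Y_t)-u_t\cdot Y_t$ has drift $-\beta^2(\tr a+\frac12m|u|^2)$, and its mean at $t=q_*$ is $S_*+\beta^2d(1-q_*)/2$. With Eq.~\eqref{eq:sol} this gives
\[
\cP(m)=\beta^2\int_0^{q_*}\E\tr a_t\,dt+S_*+\frac{\beta^2d}4(1-q_*)^2\ .
\]
By Lemma~\ref{le:pure}(iii) and concavity of entropy, $\cG(\nu)\ge\cP(m)-o_K(1)$ with high probability.

It remains to bound $D(\nu)$. We use only finitely many of the above limits in probability, so we may treat the states as deterministic and the limits as ordinary ones. Attach to each replica its leaf, so that the two replicas are $(\alpha,\sigma)$ and $(\alpha',\sigma')$. At coupling $s=\tau/N$ their mutual information is at most that between $\sigma$ and $y_s$, which is at most $d\tau/2$. The entropy inequality then bounds the probability of any event $E$ in terms of its probability $P_0(E)$ for independent replicas,
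\begin{equation}\label{eq:ent}
P(E)\le\frac{d\tau/2+\ln2}{\ln[1/P_0(E)]}\ .
\end{equation}
Under $P_0$, Lemma~\ref{le:pure}(ii) and Eq.~\eqref{eq:small} give $R(\sigma,\sigma')-R(\bar x^\alpha,\bar x^{\alpha'})\to0$. By Eq.~\eqref{eq:ent} this remains true for every fixed $\tau$. Moreover $P_0(\alpha\wedge\alpha'>l)\le1/n_{l+1}$. Hence $P(\alpha\wedge\alpha'>l)\le1/K$ if $n_{l+1}$ is large enough in terms of $\tau$.

Conversely, let $\gamma$ have depth $l$. By Eqs.~\eqref{eq:loc} and \eqref{eq:tree}, $y_s\cdot x^\gamma$ equals $\tau[d\kappa_{\alpha\wedge\gamma}+o(1)]$ plus a Gaussian variable of variance at most $d\tau$. If $\tau$ is large enough in terms of $K$ and $n_1,\dots,n_l$, the vertex maximizing $y_s\cdot x^\gamma$ is the ancestor of $\alpha$ with probability at least $1-1/(2K)$. The same applies to $\alpha'$, so $P(\alpha\wedge\alpha'<l)\le1/K$.

We put $\tau_0=0$ and choose $n_1,\tau_1,n_2,\dots,\tau_{K-1},n_K$ in this order, each large enough in terms of its predecessors. Then
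\[
\limsup_{N\to\infty}\big\langle\|R-\kappa_lI\|^2\big\rangle_{\tau_l/N}\le C/K\ ,\qquad0\le l<K\ .
\]
At a fixed $s>0$ the same test identifies the leaf with probability tending to one. On the event $\alpha=\alpha'$, the law of the two replicas is dominated by the average of the corresponding laws for the states $\nu^\alpha$. Lemma~\ref{le:pure}(i) thus gives $\langle\|R-\bar q(s)I\|^2\rangle_s\to0$ for $\nu$. Finally $v(\infty)\to0$, since $M\to\E u_{q_*}=0$ by Lemma~\ref{le:pure}(ii).

We can hence select finitely many couplings, from $0$ to $\infty$, at which $v=o_K(1)$ and between which $q$ grows by $o_K(1)$. Also $q(0)=o_K(1)$. Equation~\eqref{eq:mono} gives $D(\nu)=o_K(1)$ with high probability. Taking $K$ large proves Theorem~\ref{th:sharp}.\hfill$\square$

\section{Ergodic and equilibrium states: Explicit solutions}

\subsection{Ising spin glass}

For $p=2$ the Parisi formula states that $f_{eq}$ is the maximum of $f(m)$ over nondecreasing $m$.\cite{Guerra,Talagrand} Lopatto recently proved that for every $\beta>1$ the measure $dm$ of the maximizer has support $[0,q_*]$ with $0<q_*<1$. Moreover $\Gamma(t)=t$ on this interval, and the density of $Y_{q_*}$ is $r(y)\cosh y$ with $r$ even and log-concave (Theorem~1.1, Lemma~2.6 and Proposition~4.1 of Ref.~\onlinecite{Lopatto}). Only the last condition in Eq.~\eqref{eq:sol} remains to be checked.

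\begin{theorem}
For $p=2$ and every $\beta>1$ the ergodic free energy exists and $f_{erg}=f_{eq}$.
\end{theorem}

\begin{proof}
For $t=q_*+\tau$ the process $Y$ is a Brownian motion reweighted by $\cosh y$, so that
\[
\Gamma'(t)=\beta^2\E\cosh^{-4}Y_t=\beta^2e^{-\beta^2\tau/2}\,\E\big[(r*\cosh^{-3})(\beta W_\tau)\big]\ .
\]
The convolution is even and log-concave, and the last expectation is therefore nonincreasing in $\tau$. As $\Gamma'(q_*)=1$, we get $\Gamma'(t)<1$ for $t>q_*$. Theorem~\ref{th:sharp} applies.
\end{proof}

\subsection{Three-state Potts glass}

The value $p=3$ is the only integer in the range where Refs.~\onlinecite{JKK,JK} found the continuous and the stable one-step solutions to coexist. Let $\theta=1-1/\beta$.

\begin{theorem}\label{th:Potts}
Let $p=3$ and let $\theta>0$ be sufficiently small. There is a stable continuous solution $m_c$ with
\begin{equation}\label{eq:mc}
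q_*=2\theta+O(\theta^2)\ ,\qquad m_c(t)=\tfrac12+O(\theta)\ ,\qquad m_c'(t)=-\tfrac34+O(\theta)\quad(0<t<q_*)\ .
\end{equation}
The ergodic free energy equals $f(m_c)$, and
\begin{equation}\label{eq:gap}
\beta(f_{erg}-f_{eq})=\frac{\theta^5}{40}+O(\theta^6)\ .
\end{equation}
\end{theorem}

The leading terms in Eq.~\eqref{eq:mc} are those of the asymptotic solution of Ref.~\onlinecite{JKK}. Equation~\eqref{eq:gap} agrees with the difference $(p-1)(7p^2-24p+12)^2\theta^5/[720(4-p)^5]$ computed there between the continuous and the one-step free energies. The rest of this section is the proof.

\emph{Equilibrium free energy.} Bates and Sohn proved that the model restricted to asymptotically equal numbers of each color has $N^{-1}\E\ln Z\to\cP(m_e)$, where $m_e$ minimizes $\cP$ over nondecreasing functions. This is Theorem~1.3 and Eq.~(1.36) of Ref.~\onlinecite{BS}, whose inverse temperature is $p\beta/\sqrt2$. The restriction is immaterial here. For configurations with a given magnetization $M$, Guerra's interpolation\cite{Guerra} with isotropic trial overlaps gives, for any field $h$,
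\[
N^{-1}\E\ln Z_M\le\cP(m_e)+\Phi(0,h)-\Phi(0,0)-h\cdot M+\tfrac14\beta^2\|R(\sigma,\sigma)-I\|^2\ .
\]
The last term is the self-overlap part of the interpolation derivative, and it equals $\beta^2|M|^2/4$. The triangle $\cK$ has diameter $\sqrt6$, so Eq.~\eqref{eq:Hess} gives $\nabla^2\Phi\preceq\frac32I$. With $h=2M/3$ the right side is at most $\cP(m_e)$ when $\beta^2\le4/3$. There are only polynomially many values of $M$. Gaussian concentration then yields $f_{eq}=f(m_e)$.

\emph{Stability of a single spin.} Let $\psi$ be the function $\Gamma$ for $\beta=1$ and $m\equiv1$. We claim that
\begin{equation}\label{eq:psi}
\psi'(t)<1\qquad\text{for all }t>0\ .
\end{equation}
The integrated inequality $\psi(t)<t$ is known from Sly's work on reconstruction.\cite{Sly} Put $\xi=\frac12\tr a\in[0,1]$ and $\Pi=\det a=27\pi_1\pi_2\pi_3$, so that $\psi'=\E(2\xi^2-\Pi)$. We have $d\pi_A=\pi_A(e_A-u)\cdot dW$. By It\^o's formula, $\xi$ has drift $\Pi-2\xi^2$ and $\Pi$ has drift $(3-6\xi)\Pi$. The quadratic variation of $\xi$ grows at the rate $|au|^2=6\xi^2-8\xi^3+(4\xi-2)\Pi$. Therefore
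\[
\psi''+11\psi'=\E\big[34\xi^2-24\xi^3-18(1-\xi)\Pi\big]<11\ ,
\]
because the maximum of $34\xi^2-24\xi^3$ on $[0,1]$, attained at $\xi=17/18$, is less than $10.2$. Since $\psi'(0)=1$, Eq.~\eqref{eq:psi} follows.

\emph{Reduction to small overlaps.} The functional $\cP$ is convex and continuous, and $\cM$ is weakly compact in $L^2$. Hence $\cP$ has a minimizer $m_c$ on $\cM$. Let $m$ be either $m_c$ or $m_e$. Convexity and Eq.~\eqref{eq:var} give
\[
0\ge\cP(m)-\cP(1)\ge\beta^2\int_0^1(1-m)\,[t-\psi(\beta^2t)]\,dt\ ,
\]
so $\|1-m\|_1\to0$ as $\theta\to0$. By Eq.~\eqref{eq:reg}, $\Gamma\to\psi$ and $\Gamma'\to\psi'$ uniformly on bounded intervals. For large $t$, $\Gamma'\le2\beta^2(1-\Gamma)$ is uniformly small. For any fixed $t_0>0$ and small $\theta$ we thus have $G<0$ and $G'<0$ on $[t_0,\infty)$. Equation~\eqref{eq:var} forces $m=1$ there.

With $b_k=\partial_k\nabla^2\Phi$, It\^o's formula gives
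\[
\frac d{dt}\E\|b\|^2=\beta^2\E\Big[\|\nabla^4\Phi\|^2-6m\sum_k\tr ab_k^2\Big]\ ,\qquad\frac d{dt}\E\tr a^3=3\beta^2\E\Big[\sum_k\tr ab_k^2-m\tr a^4\Big]\ .
\]
At the origin $\nabla^2\phi=I$, $\|\nabla^3\phi\|^2=2$ and $\|\nabla^4\phi\|^2=6$. By Eq.~\eqref{eq:reg}, the mean of a polynomial in the spatial derivatives of $\Phi$ at $(t,Y_t)$ differs from its value for $\phi$ at the origin by $O(t+\|1-m\|_1)$. The two derivatives above are thus close to $6-12m$ and $6-6m$, and in Eq.~\eqref{eq:G2}
\begin{equation}\label{eq:rho}
\mu=2\ ,\qquad\rho=\tfrac12\ ,\qquad\rho'=-\tfrac32m\ ,\qquad\text{each up to }O(t+\theta+\|1-m\|_1)\ .
\end{equation}
We fix $t_0$ so that these errors are below $1/10$ on $[0,t_0]$ for all small $\theta$.

\emph{Continuous solution.} Take $m=m_c$. By Eq.~\eqref{eq:var}, almost everywhere $m=1$ where $G<0$ and $m=0$ where $G>0$. Let $q_*<t_0$ be the last zero of $G$. On a component of $\{G\ne0\}$ inside $(0,q_*)$, the function $G$ would be negative and concave, or positive and convex, and would vanish at both ends. This is impossible. Hence $G=0$ and $m=\rho$ on $(0,q_*)$, and $m=1$ beyond $q_*$.

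We have $q_*>0$, since $m\equiv1$ would give $G'(0)=\beta^2-1>0$. Further, $G'(q_*)=0$ and $G''<0$ on $(q_*,t_0]$. So $G'<0$ for all $t>q_*$, and Eq.~\eqref{eq:sol} holds. Theorem~\ref{th:sharp} gives $f_{erg}=f(m_c)$. The sum rule~\eqref{eq:sum} becomes $\int_0^{q_*}(1-m)\,dt=\theta$. Thus $q_*=O(\theta)$, and Eq.~\eqref{eq:rho} yields Eq.~\eqref{eq:mc}.

\emph{Monotone solution.} Take $m=m_e$. We need its shape, which is the one predicted by Gross, Kanter and Sompolinsky.\cite{GKS} On $[0,t_0]$ the function $\rho-m$ is positive while $m<1/4$ and strictly decreasing afterwards. So $G''$ changes sign at most once, and $G$ has at most three zeros. One of them is $t=0$.

By Eq.~\eqref{eq:var}, the probability measure $dm$ is carried by the minimizers of $\int_t^1G$. These are zeros of $G$, and there is a further zero between any two of them. The support of $dm$ is therefore contained in a set $\{0,q\}$ with $q>0$. It is not $\{0\}$, for then $G>0$ near the origin. It is not $\{q\}$, for then $G$ is strictly convex on $[0,q]$ and $\int_0^qG<0$. Hence $m$ equals a constant $\bar m$ on $[0,q)$ and one afterwards, and
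\begin{equation}\label{eq:three}
G(0)=G(q)=\int_0^qG\,dt=0\ .
\end{equation}
It follows that $\bar m=\rho(t_1)$ for some $t_1\in(0,q)$, and that $G'=O(q^2)$ on $[0,q]$. The sum rule~\eqref{eq:sum} gives $(1-\bar m)q=\theta+O(q^2)$. We know that $q\to0$ as $\theta\to0$, because $t_0$ can be taken arbitrarily small. With Eq.~\eqref{eq:rho} we obtain $q=2\theta+O(\theta^2)$, $\bar m=\frac12+O(\theta)$, and $G''=-\frac32(t-t_1)+O(\theta^2)$ on $(0,q)$. Conditions~\eqref{eq:three} then determine
\begin{equation}\label{eq:Ge}
G_e(t)=\tfrac14\,t\,(t-q/2)(q-t)+O(\theta^4)\ ,\qquad0\le t\le q\ .
\end{equation}

\emph{Difference of free energies.} The function $n=m_e-m_c$ vanishes beyond $\max(q,q_*)$. Below $\min(q,q_*)$ it equals $n_0+\frac34(t-q/2)+O(\theta^2)$ with a constant $n_0=O(\theta)$. The interval between $q$ and $q_*$ has length $O(\theta^2)$. On it both $G_e$ and $G_c$ are $O(\theta^4)$, since each vanishes at an endpoint with slope $O(\theta^2)$ and has a bounded second derivative.

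In particular $\|n\|_1=O(\theta^2)$. By Eq.~\eqref{eq:reg}, the third derivative of $\lambda\mapsto\cP(m_c+\lambda n)$ is $O(\theta^6)$. The trapezoidal rule with Eqs.~\eqref{eq:var} and \eqref{eq:Ge} gives
\[
\cP(m_e)-\cP(m_c)=\frac{\beta^2}2\int_0^1n\,(G_e+G_c)\,dt+O(\theta^6)=\frac3{32}\int_0^qt(q-t)\Big(t-\frac q2\Big)^2dt+O(\theta^6)=\frac{q^5}{1280}+O(\theta^6)\ .
\]
Inserting $q=2\theta+O(\theta^2)$ proves Eq.~\eqref{eq:gap}.\hfill$\square$

\section{Conclusions}

We studied unmagnetized states of the mean-field Potts glass whose overlap with a real replica remains self-averaging and color-isotropic at all couplings. Their free energy is bounded from below by the continuous RSB functional for every order-parameter function with values in $[0,1]$. The bound needs no assumption on how the state is computed from the couplings. It is attained whenever a stable continuous solution exists.

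In the Ising spin glass the continuous solution is monotone, and ergodicity costs no free energy. In the three-state Potts glass just below $T_c$ it is decreasing. There the link between continuous RSB and ergodicity proposed in Ref.~\onlinecite{JKK} becomes an exact variational principle, while the identification of this solution with equilibrium fails. No ergodic state comes closer to the Gibbs state than $\theta^5/40+O(\theta^6)$ in relative entropy per spin. This applies in particular to all color-symmetric states with susceptibility bounded in every external field, although we have not shown that the optimum is reached within this smaller class.

Our notion of ergodicity is static, and we have made no claim about dynamics. Whether the bound is attained in the glassy phase for $p\ge4$, or for $p=3$ far below the transition, remains open.

\end{document}
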